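\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\gO}{\mathcal{O}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\vf}{\bm{f}}
\newcommand{\mD}{\bm{D}}
\newcommand{\Nx}{N^{\mathrm{cross}}}
\newcommand{\Ns}{N^{\mathrm{split}}}
\newcommand{\rid}{\mathrm{riding}}

\title{\Large\textbf{A Sharp Existence Threshold for Schedule-based\\ Transit Equilibrium with Implicit Priority}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under boarding priority, a timetable that can carry every passenger need not admit a user equilibrium. \citet{feng2026} state that an equilibrium with implicit priority exists whenever every feasible flow leaves each origin--destination (OD) pair a route with positive available capacity. We show that this fails for one vehicle serving two OD pairs, and we determine how much available capacity is needed in the worst case. Let $N$ be the total demand, and let $\Nx$ be the demand left after deleting the busiest origin or destination. Suppose that the demand is feasible and that costs are positive and continuous. If every feasible flow leaves each OD pair a route with available capacity greater than $\min\{\Nx,N/2\}$, then an equilibrium exists, and it can be chosen to solve the arc-level complementarity problem of Feng et al. For all values $0<\Nx<N$, some instance meets this bound with equality and has no equilibrium. For each individual demand matrix the bound is tight within a factor of four, and for matrices with two origins we find the exact threshold. In particular, positive available capacity guarantees existence for a given demand matrix exactly when all trips share an origin or all trips share a destination. When the bound holds with equality, deciding existence is NP-hard, even with constant costs, two destinations and no transfers.
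\end{abstract}

\section{Introduction}

A commuter who lives within walking distance of two stops of a crowded bus line can choose the stop at which she will be first in the queue. By doing so she may take the place of someone who has no other way to travel. A planner with full control might have carried both passengers. A transit assignment model, however, must predict what they do on their own, and it does so by computing an equilibrium. Before using such a model, one therefore needs to know how much room the timetable must offer for an equilibrium that serves everybody to exist.

\subsection{Challenges}

Two rules govern boarding: passengers on board keep their places, and waiting passengers enter first-come-first-served (FCFS). One family of models enforces priority through a loading procedure and compares expected costs \citep[e.g.,][]{hamdouch2004}. Another uses boarding costs that diverge as a vehicle fills \citep{akamatsu2023}. We study the model of \citet{nguyen2001}, which keeps hard capacities and compares realized costs. Each route has an \emph{available capacity}, which is the room left by passengers of equal or higher priority. A flow is a user equilibrium with implicit priority (UEIP) if nobody has a cheaper route with positive available capacity.

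Two earlier studies of existence are closest to ours. \citet{harks2024} prove existence in a related model with fixed departure times, where every passenger has an outside option of unlimited capacity. The extended version of their paper shows that existence is NP-hard to decide under departure-time choice. Their passengers may reclaim a place that they vacate, a deviation that UEIP does not allow, so this negative result does not carry over to UEIP. \citet{feng2026} treat the model of Nguyen et al.\ itself, with fixed demand and no outside option. They refine UEIP and give route-level and arc-level nonlinear complementarity problems (NCPs). Their Propositions~2 and~5 state that both NCPs are solvable if costs are positive and every feasible flow leaves each origin--destination (OD) pair an available route.

The difficulty is that an available route need not contain any unused space. It may be available only because its users would stand ahead of others. The displaced passengers may in turn have available routes that displace the first group. An existence proof must show that such displacements can be resolved within the capacity of the network.

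\subsection{Our contributions}

We call the available capacity that every OD pair retains on some route, under every feasible flow, the \emph{reserve} $\rho$. The hypothesis of \citet{feng2026} is $\rho>0$. We ask how large $\rho$ must be to guarantee an equilibrium, assuming throughout that the demand is feasible and that costs are positive and continuous.

We first show that $\rho>0$ is not enough. A single vehicle with four stops and two OD pairs refutes both existence propositions as stated. We then extend the example to every demand matrix whose trips have neither a common origin nor a common destination (Theorem~\ref{thm:lower}).

Next, we prove a matching guarantee. Let $N$ be the total demand, and let $\Nx$ be the demand left after deleting the busiest origin or destination. If
\[
\rho>\min\{\Nx,\,N/2\},
\]
then the arc-level NCP has a solution (Theorem~\ref{thm:upper}). No outside option and no monotonicity of costs is required. This condition is the best possible in terms of $N$ and $\Nx$, and it is within a factor of four of the best possible for each demand matrix. With two origins, we obtain the exact threshold for each matrix (Theorem~\ref{thm:threshold}). The case $\Nx=0$ shows that the propositions of Feng et al.\ are true for feasible demand with a common origin or a common destination.

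Finally, we show that the complexity of the existence question changes at the same point. Above the bound the answer is always yes. At equality it is NP-hard to decide, even with constant costs, two destinations and no transfers (Theorem~\ref{thm:hard}).

\subsection{Organization}

Section~\ref{sec:model} recalls the model and presents the counterexample. Section~\ref{sec:lower} derives lower bounds on the required reserve. Section~\ref{sec:upper} proves the existence theorem and its sharpness. Section~\ref{sec:hard} treats computational complexity, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Feng et al.'s Model}
\label{sec:model}

\subsection{Problem setting}

\textbf{Event--activity graph.} We use the setting of \citet{feng2026}. Each transit line has a positive vehicle capacity and finitely many scheduled runs. The graph has a node for each origin $o\in\gO$, each destination $d\in\gD$, each pair of an origin and a starting time $t\in\{0,1,\ldots,T\}$, and each arrival or departure of a run at a stop. Its arcs are as follows.
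\begin{itemize}
\item An \emph{access} arc joins an origin to each of its starting times.
\item A \emph{boarding} arc joins a starting time to each departure that can be reached on foot in time.
\item A \emph{riding} arc joins a departure to the next arrival of the same run.
\item A \emph{dwelling} arc joins an arrival to the departure of the same run from that stop.
\item A \emph{transfer} arc joins an arrival to each departure of another run from that stop that is not earlier.
\item An \emph{egress} arc joins an arrival to each destination within walking range.
\end{itemize}
Riding times are positive, so the graph is acyclic. We omit the departure from the last stop of a run, which lies on no route. Each departure node then has exactly one outgoing arc, a riding arc $e$ with capacity $u_e>0$.

\medskip\noindent
\textbf{Routes and flows.} The routes $\gR_w$ of an OD pair $w=(o,d)\in\gW=\gO\times\gD$ are all paths from $o$ to $d$. Each pair has finitely many classes $b$, at least one, with demands $D_{w,b}\ge0$. The \emph{demand matrix} $\mD$ has entries $D_w=\sum_bD_{w,b}$ and total $N>0$. A route flow $\vf=(f^r_{w,b})\ge0$ induces arc flows $x_A$. It is \emph{feasible}, written $\vf\in\gF$, if
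\[
\sum_{r\in\gR_w}f^r_{w,b}=D_{w,b}\quad\text{for all }w,b,
\qquad
\sigma_e:=u_e-x_e\ge0\quad\text{for all riding arcs }e.
\]
A riding arc is \emph{full} if $\sigma_e=0$. The cost of route $r$ to class $b$ of pair $w$ is $c^r_{w,b}(\vf)$.

\subsection{User equilibrium with implicit priority}

The arcs entering a departure node are its \emph{priority arcs}. They are totally ordered by $\prec$. The dwelling arc comes first, and the others follow in order of arrival at the stop, with ties broken in any fixed way. Let $\rid(A)$ be the riding arc that follows a priority arc $A$. The available capacities of $A$ and of a route $r$ are
\[
q_A=u_{\rid(A)}-\sum_{A'\preceq A}x_{A'},
\qquad
Q^r(\vf)=\min\{q_A: A\text{ is a priority arc of }r\}.
\]
At each departure node, $q_A$ is nonincreasing along $\prec$. Moreover, $q_A\ge\sigma_{\rid(A)}$, with equality for the last arc that carries flow.

\begin{definition}[UEIP; \citealp{nguyen2001}]
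A flow $\vf\in\gF$ is a UEIP if there are no $w$, $b$ and $r,r'\in\gR_w$ with $f^r_{w,b}>0$, $c^{r'}_{w,b}(\vf)<c^r_{w,b}(\vf)$ and $Q^{r'}(\vf)>0$.
\end{definition}

The refined equilibrium (R-UEIP) of \citet{feng2026} replaces $Q^{r'}$ by the minimum of $q_A$ over the priority arcs of $r'$ that are not on $r$. Their arc-level NCP attaches a variable $v_A$ to each priority arc and reads
\begin{subequations}\label{eq:ncp}
\begin{align}
0\le f^r_{w,b}\ &\perp\ c^r_{w,b}(\vf)+\sum_{A\in r}v_A-\mu_{w,b}\ge0,\label{eq:ncp1}\\
0\le \mu_{w,b}\ &\perp\ \sum_{r\in\gR_w}f^r_{w,b}-D_{w,b}\ge0,\label{eq:ncp2}\\
0\le v_A\ &\perp\ q_A\ge0.\label{eq:ncp3}
\end{align}
\end{subequations}
Sums of $v_A$ always range over priority arcs. A solution of \eqref{eq:ncp} is an R-UEIP, and an R-UEIP is a UEIP \citep[Propositions~4 and~3]{feng2026}. Their route-level NCP is equivalent to UEIP (their Proposition~1 and Theorem~1). Our negative results exclude even a UEIP, and our positive results solve \eqref{eq:ncp}. They therefore apply to all of these notions.

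\subsection{Illustrative example}
\label{sec:example}

Table~\ref{tab:core} describes a line with one run, which we call the \emph{core line}. It also lists several types of origins and destinations. Type~3 origins are not needed until Section~\ref{sec:hard}.

\begin{table}[htbp]
\centering
\caption{The core line. A dash means that the stop is out of walking range.}
\label{tab:core}
\small
\begin{tabular}{lcccc}
\toprule
 & Stop $s_1$ & Stop $s_2$ & Stop $s_3$ & Stop $s_4$\\
\midrule
Time at which the run serves the stop & 2 & 3 & 4 & 5\\
\midrule
Walking time from a type 1 origin & 2 & -- & 3 & --\\
Walking time from a type 2 origin & 1 & -- & 4 & --\\
Walking time from a type 3 origin & -- & -- & 3 & --\\
Walking time to a type 1 destination & -- & 3 & -- & 0\\
Walking time to a type 2 destination & -- & -- & -- & 0\\
\bottomrule
\end{tabular}
\end{table}

Let the core line be the only line, with capacity $1$. For $i=1,2$, let origin $o_i$ and destination $d_i$ have type $i$. The pairs $(o_1,d_1)$ and $(o_2,d_2)$ have demand $1$ each, and the other two pairs have none. The cost of a route is its travel time.

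The second pair can alight only at $s_4$, so it fills the segment $s_3s_4$. The first pair must then ride from $s_1$ to $s_2$, and it fills that segment. Hence the second pair boards at $s_3$. Both pairs must start at time $0$, so there is exactly one feasible flow.

Under this flow, a passenger from $o_1$ who starts at time $0$ and walks to $s_3$ is first in the queue there. The same holds for a passenger from $o_2$ who walks to $s_1$. Every OD pair therefore has a route with available capacity $1$, and both assumptions of \citet{feng2026} hold. Yet the first pair travels for $6$ minutes, while its available route through $s_3$ takes $5$. The only feasible flow is not a UEIP, and we obtain the following.

\begin{proposition}
There is an instance with one run and positive constant costs in which $\gF\neq\emptyset$, every feasible flow leaves each OD pair a route with available capacity $N/2$, and no UEIP exists.
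\end{proposition}

\begin{remark}
The proofs of Propositions~2 and~5 in \citet{feng2026} bound all variables and apply the availability assumption to a solution of the bounded problem. That solution may leave demand unserved, and then the assumption does not cover it. In the example, sending the second pair from $s_1$ to $s_4$, starting at time $0$, and leaving the first pair unserved blocks every route of the first pair.
\end{remark}

\begin{remark}
The failure does not depend on demand being equal to capacity. Give both pairs demand $a\in(2/3,1]$. In a feasible flow, at most $1-a$ of the first pair rides $s_3s_4$, so at least $2a-1>0$ of it takes the $6$-minute route. At most $2-2a$ of the second pair then boards at $s_1$. On the two early routes above, only these groups of sizes at most $1-a$ and $2-2a$ can have equal or higher priority. Both routes retain available capacity at least $3a-2>0$, and again there is no UEIP.
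\end{remark}

\section{Analysis of the Availability Assumption}
\label{sec:lower}

We now ask whether a quantitative version of the availability assumption restores existence. From here on, every instance is required to satisfy the following.

\begin{assumption}\label{ass:basic}
The set $\gF$ is nonempty, and all route costs are positive and continuous on $\gF$.
\end{assumption}

Section~\ref{sec:reserve} introduces the quantities involved, and Section~\ref{sec:nonexistence} extends the example to general demand.

\subsection{Reserve and demand structure}
\label{sec:reserve}

\begin{definition}[Reserve]
The reserve of an instance is
\[
\rho=\min_{\vf\in\gF}\ \min_{w\in\gW}\ \max_{r\in\gR_w}Q^r(\vf),
\]
where a maximum over no routes is $0$.
\end{definition}

The minimum is attained because $\gF$ is compact and each $Q^r$ is continuous. Thus Assumption~2 of \citet{feng2026} is equivalent to $\rho>0$. For $I\subseteq\gO$ and $J\subseteq\gD$, let $D(I,J)$ be the total demand from $I$ to $J$.

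\begin{definition}[Cross demand and split demand]
For a demand matrix $\mD$, set
\begin{align*}
\Nx&=N-\max\Bigl\{\max_{o\in\gO}D(\{o\},\gD),\ \max_{d\in\gD}D(\gO,\{d\})\Bigr\},\\
\Ns&=\max_{I\subseteq\gO,\ J\subseteq\gD}\ \min\bigl\{D(I,J),\ D(\gO\setminus I,\gD\setminus J)\bigr\}.
\end{align*}
\end{definition}

The cross demand vanishes exactly when all trips share an origin or all trips share a destination. The split demand is the largest common size of two passenger groups that share neither an origin nor a destination.

\begin{proposition}\label{prop:split}
Every demand matrix satisfies $\Ns\ge\Nx/4$.
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:split}.
\end{proof}

\subsection{Nonexistence for general demand}
\label{sec:nonexistence}

We first isolate the property of the core line that drives the example. A passenger is \emph{of type $i$}, for $i=1,2$, if both her origin and her destination have type $i$.

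\begin{lemma}\label{lem:core}
Suppose that the network contains the core line with capacity $m$, that no other line serves its stops, and that every origin and destination has a type from Table~\ref{tab:core}. Let $\vf\in\gF$ put at least $m$ passengers of each of the types $1$ and $2$ on the core line. Then:
\begin{itemize}
\item[(a)] exactly $m$ passengers of type $1$ ride from $s_1$ to $s_2$, exactly $m$ of type $2$ ride from $s_3$ to $s_4$, all of them start at time $0$, and nobody else uses the line;
\item[(b)] every OD pair has a route that starts at time $0$, ends at time $5$ and has available capacity $m$.
\end{itemize}
\end{lemma}
\begin{proof}
Passengers can board only at $s_1$ and $s_3$, and alight only at $s_2$ and $s_4$. Those of type~2 must alight at $s_4$, so they fill $s_3s_4$. All other users of the line therefore ride from $s_1$ to $s_2$, and those of type~1 fill that segment. This leaves no room for anyone else and forces type~2 to board at $s_3$. The walking times force both groups to start at time $0$, which proves (a).

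By (a), the dwelling arcs of the line carry no flow. Everyone who boards at $s_1$ reaches that stop at time $2$, and everyone who boards at $s_3$ reaches it at time $4$. Starting at time $0$, a passenger from a type~2 origin reaches $s_1$ at time $1$, and a passenger from any other origin reaches $s_3$ at time $3$. Boarding there and riding to $s_4$ uses only priority arcs with $q_A=m$. Every destination is at walking time $0$ from $s_4$, which proves (b).
\end{proof}

\begin{theorem}\label{thm:lower}
For every demand matrix with $\Ns>0$, there is an instance with this matrix that satisfies Assumption~\ref{ass:basic}, has $\rho\ge\Ns$, and has no UEIP. The instance has no transfers, and the cost of each route is its travel time.
\end{theorem}
\begin{proof}
Let $m=\Ns$, attained by $I$ and $J$. Give type~1 to the origins in $I$ and the destinations in $J$, and type~2 to all others. Choose amounts $g_w\in[0,D_w]$ that sum to $m$ over $I\times J$, sum to $m$ over $(\gO\setminus I)\times(\gD\setminus J)$, and vanish elsewhere.

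The network contains the core line with capacity $m$. For each $w=(o,d)$ with $D_w>g_w$, it also contains a private line with two new stops and one run of capacity $D_w-g_w$. This run departs at time $1$ and arrives at time $2$. Its first stop is within walking range of $o$ only, and its last stop is within range of $d$ only. Both walks take one minute.

Fill the private lines, and send the amounts $g_w$ as in Lemma~\ref{lem:core}(a). This flow is feasible, so Assumption~\ref{ass:basic} holds. Every feasible flow puts at least $g_w$ passengers of pair $w$ on the core line, so Lemma~\ref{lem:core} applies to it. Part~(b) gives $\rho\ge m$. By part~(a), some passengers travel for $6$ minutes, and by part~(b) they have an available route of $5$ minutes. Hence no feasible flow is a UEIP.
\end{proof}

\section{A Sharp Existence Condition}
\label{sec:upper}

In the example, each group can move ahead of the other, but the two cannot trade places. Section~\ref{sec:exchange} shows that a larger reserve always makes a trade possible. Section~\ref{sec:existence} derives existence from this fact, and Section~\ref{sec:sharp} compares the resulting bounds.

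\subsection{Exchanging places}
\label{sec:exchange}

Fix $\vf\in\gF$ and a number $\theta$ with $0\le\theta<\rho$. We use the following terms.
\begin{itemize}
\item A \emph{stream} is a triple $(w,b,r)$ with $f^r_{w,b}>0$. Its \emph{volume} is $f^r_{w,b}$.
\item A riding arc $e$ is \emph{critical} if it is full and $u_e\ge\rho$.
\item A stream \emph{trails at} a critical arc $e$ if its route contains a priority arc $A$ with $\rid(A)=e$ and $q_A\le\theta$.
\item A path from an origin is \emph{clear} if all its priority arcs have $q_A\ge\rho$ and none of its riding arcs is full.
\end{itemize}
Write $\chi(P)$ for the arc incidence vector of a path $P$.

\begin{definition}[Exchange]
An exchange consists of $k\ge1$ streams $(w_i,b_i,r_i)$, not necessarily distinct, and routes $r'_i\in\gR_{w_i}$ such that
\begin{equation}\label{eq:exchange}
\sum_{i=1}^k\bigl(\chi(r'_i)-\chi(r_i)\bigr)=\sum_{i=1}^k\bigl(\chi(P'_i)-\chi(P_i)\bigr).
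\end{equation}
Here each $P'_i$ is a clear path, and each $P_i$ is a path containing a priority arc $A$ with $q_A\le\theta$ and $\sigma_{\rid(A)}=0$.
\end{definition}

The net effect of an exchange is to remove flow from the back of $k$ queues for full vehicles and to add flow only along clear paths. We construct exchanges by following a cycle of claims, in the manner of the top trading cycles described by \citet{shapley1974}.

\begin{lemma}\label{lem:exchange}
Let $\theta<\rho$, and suppose that $\theta=\Nx$, or that $\theta=N/2$, or that $|\gO|=2$ and $\theta=\Ns$. If $\vf\in\gF$ has a critical arc, then it admits an exchange.
\end{lemma}
\begin{proof}
\textbf{Trailing volume}: Let $e$ be critical. The priority arcs at its tail with $q_A>\theta$ form an initial part of the order $\prec$. If this part is nonempty and ends with $A$, it carries $u_e-q_A<u_e-\theta$. If it is empty, it carries $0<u_e-\theta$, because $u_e\ge\rho>\theta$. Since $x_e=u_e$,
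\begin{equation}\label{eq:trail}
\text{the streams trailing at $e$ have total volume greater than $\theta$.}
\end{equation}

\textbf{Clear paths}: Call an origin \emph{active} if one of its streams trails at some critical arc. For each active origin $o$, choose such a stream $(w,b,r)$ and a route $z\in\gR_w$ with $Q^z(\vf)\ge\rho$. If $z$ is clear, we have an exchange with $k=1$, $P_1=r_1=r$ and $P'_1=r'_1=z$. We may therefore assume that $z$ contains a full riding arc, for every active $o$. Let $\hat e(o)$ be the first such arc. The priority arc before it on $z$ has $q_A\ge\rho$, so $\hat e(o)$ is critical. The part $Z_o$ of $z$ from $o$ to the tail of $\hat e(o)$ is clear.

\textbf{Splicing}: We claim that it suffices to find a nonempty set $K$ of critical arcs, a node $E$, and for each $e\in K$ a stream $p_e$ with origin $o_e$, such that
\begin{equation}\label{eq:config}
p_e\text{ trails at }e,\qquad
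\text{its route visits $E$ at or after the head of $e$},\qquad
\hat e(o_e)\in K.
\end{equation}
Indeed, the map $e\mapsto\hat e(o_e)$ sends the finite set $K$ into itself. It therefore has a cycle $e_1,\ldots,e_k$, with $e_{i+1}=\hat e(o_{e_i})$ and indices taken modulo $k$. Write the route of $p_{e_i}$ as a concatenation $r_i=P_iG_iH_i$. Here $P_i$ ends at the tail of $e_i$, the path $G_i$ leads from there to $E$, and $H_i$ is the possibly empty remainder. Set
\[
P'_i=Z_{o_{e_i}},\qquad r'_i=P'_i\,G_{i+1}\,H_i .
\]
The path $P'_i$ ends at the tail of $e_{i+1}$, where $G_{i+1}$ begins. Since the graph is acyclic, $r'_i$ is a route, and it has the same endpoints as $r_i$. The middle parts are permuted and the last parts are unchanged, so \eqref{eq:exchange} holds. The last arc $A$ of $P_i$ has $q_A\le\theta$ and precedes the full arc $e_i$. This proves the claim. It remains to establish \eqref{eq:config}.

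\textbf{Case $\theta=\Nx$, attained by an origin $o$}: The streams from other origins have total volume $\theta$. By \eqref{eq:trail}, some stream from $o$ trails at each critical arc. In particular, $o$ is active, and a stream $p$ from $o$ trails at $\hat e(o)$. Take $K=\{\hat e(o)\}$ with the stream $p$, and let $E$ be the destination of $p$.

\textbf{Case $\theta=\Nx$, attained by a destination $d$}: By \eqref{eq:trail}, some stream $p_e$ bound for $d$ trails at each critical arc $e$. Let $K$ contain all critical arcs, and take $E=d$.

\textbf{Case $\theta=N/2$}: Let $e^*$ be the critical arc whose tail comes last in a topological order. The streams using $e^*$ have total volume $u_{e^*}\ge\rho>N/2$. By \eqref{eq:trail}, the streams trailing at any critical arc $e$ also have total volume greater than $N/2$. Some stream $p_e$ belongs to both sets, and it traverses $e$ no later than $e^*$. Let $K$ contain all critical arcs, and let $E$ be the head of $e^*$.

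\textbf{Case $|\gO|=2$ and $\theta=\Ns$}: If some active origin $o$ has a stream trailing at $\hat e(o)$, we finish as in the first case. Suppose that there is none. By \eqref{eq:trail}, there is an active origin $o$. All streams trailing at $\hat e(o)$ come from the other origin $o'$. Thus $o'$ is active, and all streams trailing at $\hat e(o')$ come from $o$. Let $J$ be the set of destinations of the latter streams, so that $D(\{o\},J)>\theta$ by \eqref{eq:trail}. If no stream trailing at $\hat e(o)$ were bound for $J$, we would also have $D(\{o'\},\gD\setminus J)>\theta$, contradicting $\theta=\Ns$. Hence a stream trailing at $\hat e(o)$ and a stream trailing at $\hat e(o')$ have a common destination $E$. These two streams and $K=\{\hat e(o),\hat e(o')\}$ satisfy \eqref{eq:config}.
\end{proof}

\subsection{Existence}
\label{sec:existence}

We use the theorem of \citet{hartman1966}: if $X\subset\mathbb{R}^n$ is nonempty, compact and convex and $F:X\to\mathbb{R}^n$ is continuous, then some $\bm{x}\in X$ satisfies $F(\bm{x})^{\top}(\bm{y}-\bm{x})\ge0$ for all $\bm{y}\in X$.

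Boarding penalties were proposed by \citet{nguyen2001}, and existence proofs through limits of continuous penalties appear in \citet{bernstein1994} and \citet{harks2024}. Two further choices are needed here. We solve the penalized problem over $\gF$ itself, since the reserve gives no information elsewhere. We also add a second penalty, which charges the whole back of the queue for a nearly full vehicle. Lemma~\ref{lem:exchange} then allows us to show that no capacity constraint binds and that the second penalty vanishes at the solution.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:basic}, NCP~\eqref{eq:ncp} has a solution with $\vf\in\gF$ if $\rho>\min\{\Nx,N/2\}$. If $|\gO|=2$, it is enough that $\rho>\Ns$.
\end{theorem}
\begin{proof}
Choose $\theta<\rho$ as in Lemma~\ref{lem:exchange}. Let $C$ be the largest value of any route cost on $\gF$, and let $M=C+1$. Fix $\eta>0$ with $2\eta<\rho$ and $\eta<\min_eu_e$. For $\alpha<\beta$, let $\phi_{\alpha,\beta}$ be the continuous function that equals $1$ on $(-\infty,\alpha]$, equals $0$ on $[\beta,\infty)$, and is affine in between. For each priority arc $A$, define
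\[
v_A(\vf)=M\max\bigl\{\phi_{\eta,2\eta}(q_A),\ \ \phi_{0,\eta}(\sigma_{\rid(A)})\,\phi_{\theta,\rho}(q_A)\bigr\}\in[0,M].
\]
This function is continuous in $\vf$, and
\begin{subequations}
\begin{align}
v_A&=0 &&\text{if } q_A\ge\rho,\label{eq:p1}\\
v_A&=M &&\text{if } q_A\le\theta\text{ and }\sigma_{\rid(A)}=0,\label{eq:p2}\\
v_A&=M &&\text{if } q_A\le\eta,\label{eq:p3}\\
v_A&=0 &&\text{if } q_A\ge2\eta\text{ and }\sigma_{\rid(A)}\ge\eta.\label{eq:p4}
\end{align}
\end{subequations}
Let $\hat c^r_{w,b}=c^r_{w,b}+\sum_{A\in r}v_A$. By the Hartman--Stampacchia theorem, some $\vf\in\gF$ satisfies
\begin{equation}\label{eq:vi}
\hat{\bm{c}}(\vf)^{\top}(\bm{g}-\vf)\ge0\qquad\text{for all }\bm{g}\in\gF.
\end{equation}
In the next three steps, all quantities are evaluated at this flow.

\textbf{No arc is critical}: Otherwise Lemma~\ref{lem:exchange} gives an exchange. Obtain $\bm{g}$ from $\vf$ by moving an amount $\varepsilon>0$ of class $b_i$ from $r_i$ to $r'_i$, for each $i$. This preserves all demands. By \eqref{eq:exchange}, the load can increase only on riding arcs of clear paths, and these are not full. Thus $\bm{g}\in\gF$ for small $\varepsilon$. The penalty on each $P'_i$ is zero by \eqref{eq:p1}, and the penalty on each $P_i$ is at least $M$ by \eqref{eq:p2}. Using \eqref{eq:exchange} again,
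\[
\hat{\bm{c}}(\vf)^{\top}(\bm{g}-\vf)
=\varepsilon\sum_{i=1}^k\Bigl(c^{r'_i}_{w_i,b_i}-c^{r_i}_{w_i,b_i}+\sum_{A\in P'_i}v_A-\sum_{A\in P_i}v_A\Bigr)
\le\varepsilon k(C-M)<0.
\]
This contradicts \eqref{eq:vi}.

\textbf{Every riding arc has $\sigma_e>\eta$}: For each $w$, choose $z_w\in\gR_w$ with $Q^{z_w}\ge\rho$. Its riding arcs have capacity at least $\rho$ and are not critical, so none of them is full. A small amount of any stream $(w,b,r)$ can therefore be moved to $z_w$ within $\gF$. By \eqref{eq:vi} and \eqref{eq:p1},
\[
\hat c^r_{w,b}\le\hat c^{z_w}_{w,b}=c^{z_w}_{w,b}\le C<M .
\]
By \eqref{eq:p3}, every priority arc with positive flow thus has $q_A>\eta$. If a riding arc $e$ carries flow, then $\sigma_e=q_A>\eta$, where $A$ is the last priority arc with positive flow at its tail. If it carries none, then $\sigma_e=u_e>\eta$.

\textbf{Conditions \eqref{eq:ncp1} and \eqref{eq:ncp2}}: Since no riding arc is full, a small amount of any stream can be moved to any route of its OD pair within $\gF$. By \eqref{eq:vi}, every used route attains
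\[
\mu_{w,b}:=\min_{r\in\gR_w}\hat c^r_{w,b}\in[0,C].
\]
This gives \eqref{eq:ncp1}, and $\vf\in\gF$ gives \eqref{eq:ncp2}. In addition, \eqref{eq:p4} and the previous step show that
\begin{equation}\label{eq:almost}
v_A=0\quad\text{whenever }q_A\ge2\eta.
\end{equation}

\textbf{Condition \eqref{eq:ncp3}}: Let $\eta\to0$. The bounds $C$ and $M$ do not depend on $\eta$, so the triples $(\vf,\bm{\mu},\bm{v})$ converge along a subsequence to some $(\vf^*,\bm{\mu}^*,\bm{v}^*)$ with $\vf^*\in\gF$. By continuity, the limit satisfies \eqref{eq:ncp1} and \eqref{eq:ncp2}, and it has $v^*_A\ge0$ and $q_A\ge0$ for all $A$. If $q_A>0$ at $\vf^*$, then $q_A\ge2\eta$ eventually holds along the subsequence, and \eqref{eq:almost} gives $v^*_A=0$. Hence \eqref{eq:ncp3} holds as well.
\end{proof}

\begin{remark}
The proof needs routes with large available capacity only for OD pairs with positive demand; for the others one can set $\mu_{w,b}=0$. Theorem~\ref{thm:upper} thus remains valid if the reserve is computed over these pairs alone.
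\end{remark}

\subsection{Sharpness}
\label{sec:sharp}

\begin{definition}[Existence threshold]
The threshold $\theta^*(\mD)$ is the supremum of the reserves of all instances with demand matrix $\mD$ that satisfy Assumption~\ref{ass:basic} and have no UEIP. It is $0$ if there is no such instance.
\end{definition}

\begin{theorem}\label{thm:threshold}
For instances satisfying Assumption~\ref{ass:basic}, the following hold.
\begin{itemize}
\item[(a)] Every demand matrix satisfies $\Nx/4\le\Ns\le\theta^*(\mD)\le\min\{\Nx,N/2\}$.
\item[(b)] For all prescribed values $0<\Nx<N$, some instance with these values has $\rho=\min\{\Nx,N/2\}$ and no UEIP.
\item[(c)] If $|\gO|=2$, then $\theta^*(\mD)=\Ns$.
\item[(d)] All instances with matrix $\mD$ and $\rho>0$ have a UEIP if and only if all trips share an origin or all trips share a destination.
\end{itemize}
The same statements hold with R-UEIP, or with solutions of NCP~\eqref{eq:ncp}, in place of UEIP.
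\end{theorem}
\begin{proof}
Parts (a) and (c) combine Proposition~\ref{prop:split} with Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (d), apply Theorem~\ref{thm:upper} if $\Nx=0$. If $\Nx>0$, then $\Ns>0$ by Proposition~\ref{prop:split}, and Theorem~\ref{thm:lower} applies.

For (b), we use diagonal matrices. If $\Nx\le N/2$, take the entries $N-\Nx$ and $\Nx$. Otherwise, take two groups of entries that each sum to $N/2$, with largest entry $N-\Nx$. In both cases the matrix has the prescribed parameters and $\Ns\ge\min\{\Nx,N/2\}$. Theorem~\ref{thm:lower} gives an instance with at least this reserve and no UEIP. By Theorem~\ref{thm:upper}, its reserve cannot be larger.

The last assertion holds because Theorem~\ref{thm:lower} excludes all three notions and Theorem~\ref{thm:upper} provides all three.
\end{proof}

For example, the benchmark of \citet{nguyen2001}, as used by \citet{feng2026}, has a $2\times2$ demand matrix with all entries equal to $10$. By part~(c), the threshold for this matrix is exactly $10$.

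\section{Complexity at the Threshold}
\label{sec:hard}

One might hope that the instances that only just miss the condition of Theorem~\ref{thm:upper} are easy to classify. The next result shows that they are not, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Deciding whether a UEIP exists is NP-hard on instances that satisfy Assumption~\ref{ass:basic} and $\rho=\min\{\Nx,N/2\}>0$. This holds with constant costs, two destinations and no transfers. The same is true for R-UEIP and for solutions of NCP~\eqref{eq:ncp}.
\end{theorem}
\begin{proof}
We reduce from 3-SAT, which is NP-complete \citep{karp1972}. Consider a formula with $k\ge1$ nonempty clauses.

\textbf{Construction}: Start from the network and demands of Section~\ref{sec:example}. For each variable and each of its two literals $\lambda$, add two lines with new stops and one run each.
\begin{itemize}
\item The \emph{literal line} has capacity $3$. It serves stops $s^\lambda_1,s^\lambda_2,s^\lambda_3$ at times $7,8,9$.
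\item The \emph{backup line} has capacity $1$. It serves stops $s^\lambda_4,s^\lambda_5$ at times $7,10$.
\end{itemize}
Destination $d_1$ is at walking time $0$ from $s^\lambda_2$, $s^\lambda_3$ and $s^\lambda_5$. Add the origins in Table~\ref{tab:sat}. They send all their demand to $d_1$ and have type~3 with respect to the core line. The desired arrival times of $o_1$ and $o_2$ are $6$ and $5$. The cost of a route is $1$ plus the absolute difference between its arrival time and the desired arrival time of its origin. With $T=10$, the instance has polynomial size.

\begin{table}[htbp]
\centering
\caption{The origins added in the reduction.}
\label{tab:sat}
\small
\begin{tabular}{lclcc}
\toprule
Origin & Demand & New stops in walking range & Walking time & Desired arrival\\
\midrule
Variable $y$ & $3$ & $s^{y}_1$ and $s^{\neg y}_1$ & 6 & 8\\
Literal $\lambda$ & $1$ & $s^\lambda_1$ and $s^\lambda_4$ & 7 & 9\\
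Captive of literal $\lambda$ & $2$ & $s^\lambda_2$ & 8 & 9\\
Clause & $1/k$ & $s^\lambda_2$ for each $\lambda$ in the clause & 8 & 9\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Parameters}: Route the two original pairs as in Section~\ref{sec:example}, and put each literal origin on its backup line. Put each variable origin on the first segment of one of its lines. Put each captive or clause origin on the second segment of a literal line in its range. The clause demands sum to $1$, so this flow is feasible and Assumption~\ref{ass:basic} holds.

The original pairs can use only the core line, so Lemma~\ref{lem:core} applies to every feasible flow with $m=1$. Hence no new origin uses the core line, and $\rho\ge1$. No route of $(o_2,d_2)$ has available capacity above $1$, so $\rho=1$. Deleting $d_1$ leaves one unit of demand, and every deletion of an origin or destination leaves one of the two original pairs. Thus $\Nx=1\le N/2$.

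\textbf{From a UEIP to a satisfying assignment}: Given a UEIP, call a literal \emph{selected} if some clause origin uses its literal line. Every clause contains a selected literal. Let $\lambda$ be selected. The second segment of its line carries the two captive units and positive clause flow, so it carries less than one unit from the literal origin $\lambda$. Some passengers of that origin therefore arrive at time $8$ or $10$ and pay $2$.

Their route from $s^\lambda_1$ to $s^\lambda_3$ costs $1$, so it must have zero available capacity. It has two priority arcs. The dwelling arc at $s^\lambda_2$ has $q_A\ge2$, because the captive passengers board behind it. Hence the boarding arc at $s^\lambda_1$ has $q_A=0$, and the first segment is full. At most one of its three units comes from the literal origin, so at least two come from the variable origin. That origin has demand $3$, so its two literals cannot both be selected. Any assignment that makes the selected literals true satisfies the formula.

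\textbf{From a satisfying assignment to an NCP solution}: Let all passengers start at time $0$, and route the original pairs as before. Each variable origin rides the first segment of the line of its true literal. The origin of a true literal takes its backup line, and the origin of a false literal rides its whole literal line. Each captive origin rides its second segment, and each clause origin rides the second segment of one of its true literals. This flow is feasible.

For each true literal $\lambda$, set $v_A=1$ on the boarding arc from the literal origin at $s^\lambda_1$. This arc has $q_A=0$, because the three variable units reach the stop earlier. Set $v_A=0$ on all other arcs. Then \eqref{eq:ncp3} holds.

The origin of a true literal pays $2$. Including $v_A$, its other routes cost $2$ (the whole literal line), $3$ (the first segment) or $5$ (the core line). Every other used route costs $1$ and has no penalty, which is the least possible. Taking $\mu_{w,b}$ to be the minimum of $c^r_{w,b}+\sum_{A\in r}v_A$ over $r\in\gR_w$ gives \eqref{eq:ncp1} and \eqref{eq:ncp2}.

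A satisfiable formula thus yields a solution of \eqref{eq:ncp}, and an unsatisfiable one yields an instance with no UEIP. This proves the theorem for all three notions.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined how far an assumption on available capacity can guarantee equilibrium in the implicit-priority model, for feasible demand and positive continuous costs. A positive reserve suffices when trips have a common origin or a common destination. For every other demand matrix, there is a network on which it does not. The best guarantee in terms of total and cross demand is $\rho>\min\{\Nx,N/2\}$, and existence is NP-hard to decide at equality.

These are worst-case statements, and a particular network may well have an equilibrium with a much smaller reserve. They do, however, affect how the model should be specified. The reserve never exceeds the largest vehicle capacity. Once $\Nx$ exceeds four vehicle loads, it therefore lies below $\theta^*(\mD)$, and the reserve and the demand matrix do not meet any threshold condition that guarantees existence. For dispersed demand, a guarantee must come from elsewhere, for instance from an explicit outside option as in \citet{harks2024}.

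Two questions remain open. With three or more origins, our bounds on $\theta^*(\mD)$ for an individual matrix may differ by a factor of up to four, and we do not know its exact value in general. Also, Theorem~\ref{thm:upper} rests on a fixed-point argument and gives no efficient algorithm. Whether the exchanges of Lemma~\ref{lem:exchange} can help to compute equilibria deserves study.

\appendix

\section{Proof of Proposition~\ref{prop:split}}
\label{app:split}

Let $m=\Nx/4$, which we may assume to be positive. Deleting any one origin or destination leaves demand at least $4m$.

\textbf{Splitting the origins}: Order the origins arbitrarily, and let $I$ be the shortest initial segment with $D(I,\gD)\ge2m$. The origins before the last member of $I$ have total demand less than $2m$. Deleting that last member leaves at least $4m$, so $D(\gO\setminus I,\gD)>2m$. For $J\subseteq\gD$, write $\alpha(J)=D(I,J)$ and $\beta(J)=D(\gO\setminus I,J)$. Both $\alpha(\gD)$ and $\beta(\gD)$ are at least $2m$.

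\textbf{Splitting the destinations}: Suppose that $\Ns<m$. Then no set $J$ has both $\alpha(J)\ge m$ and $\beta(\gD\setminus J)\ge m$. Order the destinations arbitrarily, and let $d$ be the first at which the cumulative value of $\alpha$ reaches $m$. Let $L$ and $U$ be the sets of destinations before and after $d$. Then $\alpha(L)<m$, and we obtain three further bounds.
\begin{itemize}
\item Since $\alpha(L\cup\{d\})\ge m$, we have $\beta(U)<m$.
\item Since $\alpha(\{d\}\cup U)=\alpha(\gD)-\alpha(L)>m$, we have $\beta(L)<m$.
\item Since $\beta(L\cup\{d\})=\beta(\gD)-\beta(U)>m$, we have $\alpha(U)<m$.
\end{itemize}
Deleting $d$ therefore leaves demand $\alpha(L)+\alpha(U)+\beta(L)+\beta(U)<4m$, a contradiction. \qed

\end{document}
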